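# Minimax Limits of Dependence-Weighted Naive Bayes under Noisy Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature weights computed from within-class dependence can remove the effect of exact duplicates on naive Bayes. We determine how far this guarantee extends to noisy redundancy. We work at the population level, with two equiprobable Gaussian classes, a common covariance, and deterministic rules that output non-negative weights. An unknown set of at most $m$ conditionally independent features carries all class information. At most $r$ further features are linear combinations of these, plus possibly correlated noise of relative variance at most $\varepsilon$. Efficiency is the fraction of the squared Bayes separation retained. For $m\ge2$, the best efficiency that weights computed from the correlation matrix can guarantee lies between $t$ and $4(1+\varepsilon)t$, where

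$$t=\max\Big\{1-\frac{\varepsilon mr}{m+r},\ \frac1{1+\varepsilon r}\Big\}.$$

A positive guarantee independent of $r$ therefore exists exactly when $m\varepsilon<1$. A convex programme that uses only $\varepsilon$ and the absolute correlations achieves efficiency at least $t$. We also bound the value of validation. For $m\ge r$, even perfect selection among $L$ candidate weightings guarantees at most a constant times $\sqrt{\log(4L)/(1+\varepsilon r)}$. For $L\ge5(m+r)$, this bound, capped at one, is tight up to a factor $O(\sqrt{\log(m+r)})$.

**Keywords:** naive Bayes, dependence-adaptive weighting, near-duplicate features, minimax efficiency, theta body, model selection

## Introduction

Naive Bayes (NB) multiplies one likelihood factor per feature, so a measurement that appears several times is counted several times. Weighted NB attaches an exponent to each factor:

$$P(Y=c\mid x)\ \propto\ \pi_c\prod_{i=1}^d p(x_i\mid c)^{w_i}.\tag{1}$$

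Touza et al. (2026) compute the exponents from the within-class dependence matrix $D$. Their classifier, ABD-NB, takes $w_i\propto1/(1+\gamma\sum_{j\ne i}D_{ij}^2)$ and selects among twelve configurations by validation. Their Theorem 1 shows that it returns the Bayes posterior when exact copies of one feature are appended to conditionally independent features.

Their experiments go further and use noisy copies and redundant linear combinations. In these cases (1) can still represent the Bayes posterior: give weight one to the original features and zero to the rest. We ask whether any function of the dependence matrix comes close to these weights in performance, and how much validation can repair when it does not.

### Our proposal

We study the best possible weighting rule in a Gaussian model with a hidden *core* of independent features. Three observations drive the analysis.

1. **Dependence need not identify the core.** Many disjoint feature sets can be equally plausible cores, even when each is a near-copy of the others.
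2. **Small errors accumulate.** Replacing $1/\varepsilon$ features by near-copies can erase a whole direction of evidence.
3. **Weight should be shared among plausible cores.** Maximising the product of the weights, under suitable constraints, shares it at the optimal rate.

### Contributions

All results hold in the Gaussian, population-level setting of the abstract. Put $T=1+\varepsilon r$.

- **A rule.** Fair-cover weights are never overconfident and have efficiency at least $t$ (Theorem 1). ABD-NB can have efficiency $O(d^{-1/2})$ for every $\gamma$ even when $\varepsilon=0$ (Proposition 1).
- **A matching limit.** For $m\ge2$, no rule guarantees more than $4(1+\varepsilon)t$. When $m\varepsilon\ge1$ and $T\to\infty$, the minimax efficiency is $(4+o(1))/T$, provided that $\varepsilon\to0$ or $1/\varepsilon\in\{2,3,\dots\}$ (Theorem 2).
- **The value of validation.** For $m\ge r$, a grid of bounded size guarantees only order $1/T$. For large $T$, efficiency $1/9$ requires, and is achieved by, $e^{\Theta(T)}$ candidates (Theorems 3 and 4).

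### Organisation

The next two sections review related work and formulate the problem. We then construct the weights, prove the results, and discuss their scope.

## Related Work

### The efficiency of naive Bayes

Bickel and Levina (2004) used the Kantorovich inequality to show that Gaussian NB has efficiency at least $4\kappa/(1+\kappa)^2$, where $\kappa$ is the condition number of the correlation matrix. Fan et al. (2012) and Dobriban and Wager (2018) give further comparisons with Fisher's rule. Near-duplicates make $\kappa$ arbitrarily large, so that bound gives no uniform guarantee here. Our guarantees need no conditioning assumption, and our limits cover all weightings.

### Feature-weighted naive Bayes

Langley and Sage (1994) remove redundant features by supervised search, and Zaidi et al. (2013) fit one weight per feature discriminatively. The closest work is Touza et al. (2026). We take from it the use of dependence-only weights, the recovery requirement, and the selection layer. Its recovery theorem covers exact duplication, and it gives no lower bound for other rules.

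Berriaud and Wattenhofer (2025) study weights for approximate clones axiomatically. Bara (2026) proves an aggregation impossibility when the dependence structure is hidden. In our lower bounds the within-class dependence is known exactly.

### Frame scaling and the theta body

Weighting vectors so that their outer products sum to the identity is the frame-scaling problem (Kutyniok et al. 2013). Chen et al. (2015) minimise the Frobenius distance to the identity by a quadratic programme in the squared correlations, which already handles our case $\varepsilon=0$. With noise, the weights must instead work on an unknown subspace.

Our tools are classical. The theta body comes from Lovász (1979) and Grötschel et al. (1986), in the semidefinite form of Lovász and Schrijver (1991). Maximising a product over such a body underlies graph entropy (Csiszár et al. 1990) and proportional fairness (Kelly 1997). We also use Maurey's sampling argument (Pisier 1981). To our knowledge, the noise threshold and the rates proved here are new.

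## Background and Problem Formulation

### Setting and notation

Let $Y=\pm1$ be equiprobable and let $X\mid Y\sim\mathcal N(Y\delta/2,R)$. Here $\delta\ne0$, and $R$ is a possibly singular $d\times d$ correlation matrix. Write $D_{ij}=|R_{ij}|$ for $i\ne j$.

**Definition 1. Noisy redundancy.** Let $m,r\ge1$ and $0\le\varepsilon\le1$. A model belongs to $\mathcal M(m,r,\varepsilon)$ if it has a *core* $S$, with $|S|\le m$ and $d-|S|\le r$, such that:

- the features $X_S$ are independent given $Y$;
- every other feature is a linear combination of $X_S$ plus noise of variance at most $\varepsilon$, and the noise vector is independent of $(X_S,Y)$.

Choose unit vectors $v_j$ with $\langle v_i,v_j\rangle=R_{ij}$. Let $P_S$ be the orthogonal projector onto the span of $(v_i)_{i\in S}$. The two conditions say exactly that $(v_i)_{i\in S}$ is orthonormal and that, for all $j$,

$$\|P_Sv_j\|^2\ge1-\varepsilon,\qquad \delta_j=\Delta\langle v_j,u\rangle,\qquad u=\sum_{i\in S}\mu_iv_i,\quad\|\mu\|=1,$$

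for some $\Delta>0$. The model is realised by $X_j=\langle v_j,G\rangle$ with $G\mid Y\sim\mathcal N(Y\Delta u/2,I)$. We call $u$ the *signal*.

Put $F_w=\sum_jw_jv_jv_j^\top$. The Bayes log-odds are $\Delta\langle u,G\rangle$, while the log-odds of (1) are $\sum_jw_j\delta_jX_j=\Delta\langle F_wu,G\rangle$. For $w\ge0$ define

$$\operatorname{eff}(w)=\frac{\langle u,F_wu\rangle^2}{\|F_wu\|^2},$$

with $0/0=0$. The error of (1) is $\Phi(-\Delta\sqrt{\operatorname{eff}(w)}/2)$, against the Bayes error $\Phi(-\Delta/2)$. Rescaling the weights or recalibrating the score cannot reduce this error.

**Definition 2. Minimax efficiency.** An *$L$-candidate rule* is a deterministic map from $R$ to $L$ non-negative weight vectors $w^1,\dots,w^L$. It may depend on $m,r,\varepsilon$. Set

$$E_L=\sup_{\text{rules}}\ \inf_{\mathcal M(m,r,\varepsilon)}\ \max_{\ell\le L}\operatorname{eff}(w^\ell).$$

The inner maximum grants perfect validation. Population-level ABD-NB is a 12-candidate rule. Throughout,

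$$T=1+\varepsilon r,\qquad t=\max\Big\{1-\frac{\varepsilon mr}{m+r},\ \frac1T\Big\}.$$

The first term attains the maximum when $m\varepsilon\le1$, and the second when $m\varepsilon\ge1$.

### The replicated-panel pathology

Let $Z_1,\dots,Z_k$ be conditionally independent with unit variances, and let $\bar Z$ be their average. Append $N-1$ replicate panels, each centred and given its own random baseline:

$$X_{pi}=Z_i-\bar Z+\xi_p/\sqrt k,\qquad \xi_p\sim\mathcal N(0,1)\text{ independently}.\tag{2}$$

Each $X_{pi}$ has within-class correlation $1-1/k$ with $Z_i$. Yet all $N$ panels play the same role in $R$, and only the original contains $\bar Z$. Choosing one panel may lose that evidence. Using all panels counts the contrasts $Z_i-\bar Z$ a total of $N$ times and $\bar Z$ once.

### Design requirements

A good rule should (R1) count no direction of evidence more than once, (R2) withhold weight from a feature only when other features replace it, and (R3) starve no plausible core.

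## The Fair-Cover Framework

### Stage 1: excluding double counting

Let $\mathrm{TH}$ be the theta body of the dependence graph. It consists of the $x\in\mathbb R^d$ for which some symmetric matrix $M$ satisfies

$$M\succeq xx^\top,\qquad M_{ii}=x_i,\qquad M_{ij}=0\ \text{ whenever } i\ne j\text{ and }D_{ij}>0.$$

This is a compact convex subset of $[0,1]^d$. It contains the indicator $\mathbf 1_S$ of every conditionally independent set $S$, with $M=\mathbf 1_S\mathbf 1_S^\top$.

### Stage 2: covering the withheld weight

Let $K$ be the set of $x\in\mathrm{TH}$ with

$$\sum_{l\ne j}D_{jl}^2\,x_l\ \ge\ (1-\varepsilon)(1-x_j)\qquad\text{for all }j.\tag{3}$$

The indicator of every core lies in $K$. The harmonic weight of ABD-NB at $\gamma=1$ is a local approximation to (3): take equality, put $\varepsilon=0$, and replace every $x_l$ by $x_j$.

### Stage 3: sharing the weight

Let $J$ be the set of coordinates that do not vanish identically on $K$. The *fair-cover weights* are

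$$w=\arg\max_{x\in K}\ \sum_{j\in J}\log x_j.\tag{4}$$

This is a convex programme with one semidefinite constraint of order $d+1$. It uses only $D$ and $\varepsilon$, and prediction costs the same as in NB.

## Theoretical Analysis

The first two lemmas are standard. We include their short proofs.

**Lemma 1. No double counting.** *If $x\in\mathrm{TH}$, then $0\preceq F_x\preceq I$. Consequently $\operatorname{eff}(x)\ge\langle u,F_xu\rangle$. Moreover, the score is never overconfident: the true log-odds given the score equal the score times a factor of at least one.*

*Proof.* The entrywise product $M\circ R$ equals $\operatorname{diag}(x)$. The Schur product theorem therefore gives $\operatorname{diag}(x)\succeq(xx^\top)\circ R$. Evaluating both quadratic forms at $(\langle v_i,z\rangle)_i$ yields $\langle z,F_xz\rangle\ge\|F_xz\|^2$ for all $z$. This proves the first two claims. For a non-zero score, the Gaussian likelihood ratio shows that the factor is $\langle u,F_xu\rangle/\|F_xu\|^2\ge1$. ∎

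**Lemma 2. Proportional fairness.** *Let $K'\subset[0,1]^d$ be compact and convex. Let $J'$ be a set of coordinates, none vanishing identically on $K'$, and let $\pi_j>0$ for $j\in J'$. A maximiser $w$ of $\sum_{J'}\pi_j\log x_j$ over $K'$ exists, and every $x\in K'$ satisfies $\sum_{J'}\pi_jx_j/w_j\le\sum_{J'}\pi_j$.*

*Proof.* By convexity, some point of $K'$ is positive on $J'$. Hence a maximiser exists and is positive there. The derivative at $w$ in the direction $x-w$ is non-positive. ∎

**Theorem 1. Recovery under noisy redundancy.** *On every model in $\mathcal M(m,r,\varepsilon)$, the fair-cover weights are never overconfident and satisfy*

$$\operatorname{eff}(w)\ \ge\ \max\Big\{t,\ \frac4T\Big(1-\frac8{\sqrt T}\Big)\Big\}.$$

*Proof.* Write $F=F_w$, $B=I-F$ and $a=\langle u,Fu\rangle$. Lemma 1 excludes overconfidence and gives $0\preceq B\preceq I$ and $\operatorname{eff}(w)\ge a$. Constraint (3) reads

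$$\langle v_j,Bv_j\rangle\le\varepsilon(1-w_j).\tag{5}$$

Lemma 2 with $x=\mathbf 1_S$ gives $\sum_S1/w_i\le d$, and so $\sum_Sw_i\ge|S|^2/d$ by Cauchy–Schwarz. Hence

$$\sum_{i\in S}\frac{1-w_i}{w_i}\le r,\qquad\sum_{i\in S}(1-w_i)\le\frac{|S|(d-|S|)}{d}\le\frac{mr}{m+r}.\tag{6}$$

For any vector $z$, put $\nu_i=\langle z,v_i\rangle$ and $y=P_Sz=\sum_S\nu_iv_i$. By (5) and the triangle inequality for the seminorm defined by $B$,

$$\langle y,By\rangle\le\varepsilon\Big(\sum_{S}|\nu_i|\sqrt{1-w_i}\Big)^2.$$

Apply Cauchy–Schwarz with each part of (6), and use $\sum_Sw_i\nu_i^2\le\langle z,Fz\rangle$. This gives

$$\langle y,By\rangle\le\varepsilon r\,\langle z,Fz\rangle,\qquad\langle y,By\rangle\le\frac{\varepsilon mr}{m+r}\|y\|^2.\tag{7}$$

For $z=y=u$ the left sides equal $1-a$. Therefore $a\ge t$.

For the second bound, put $\beta=(1-8/\sqrt T)/T$. We may assume that $\beta>0$ and $a<4/T$. Take $z=Bu$. Then $\|z\|^2\ge1-2a$ and $\|z+y\|\le2$. Since $P_Su=u$, we also have $\|z-y\|\le\|Fu\|\le\sqrt a$. The first part of (7) gives

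$$\begin{aligned}T\langle z,Fz\rangle&\ge\langle z,Fz\rangle+\langle y,By\rangle=\|z\|^2-\langle z-y,B(z+y)\rangle\\&\ge1-4\sqrt a\ \ge\ T\beta.\end{aligned}$$

On the other hand, $\langle z,Fz\rangle=\langle u,FB^2u\rangle\le\langle u,FBu\rangle=a-\|Fu\|^2$. Thus $\|Fu\|^2\le a-\beta\le a^2/(4\beta)$, which says that $\operatorname{eff}(w)\ge4\beta$. ∎

At $\varepsilon=0$ the proof gives $Fu=u$, so the posterior is exact. The harmonic rule lacks this property.

**Proposition 1. Failure of the harmonic rule.** *For every $n\ge4$ there is a model with $\varepsilon=0$ and $d=3n+1$ on which population-level ABD-NB, with Pearson or Spearman dependence, has efficiency at most $21/\sqrt n$ for every $\gamma\ge0$.*

*Proof.* Take an orthonormal core $e_0,\dots,e_n$. Add the vectors $\sqrt\rho\,e_0\pm\sqrt{1-\rho}\,e_j$ for $1\le j\le n$, where $\rho=n^{-1/2}$.

The Pearson degree $\sum_{l\ne i}D_{il}^2$ of an added feature is $1+(1-2\rho)^2+2(n-1)\rho^2$. For $j\ge1$, that of $e_j$ is $2(1-\rho)$. Both lie in $[1,4]$. Spearman dependence, $\frac6\pi\arcsin(|R_{il}|/2)$, multiplies each degree by a factor in $[9/\pi^2,1]$.

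Let $b$ be the common weight of the added features. For every $\gamma$, the weight of $e_1$ is then at most $5b$. The two classes have the same dependence, so class-specific weights change nothing.

The matrix $F_w$ is diagonal, with $F_{00}\ge2\sqrt n\,b$ and $F_{11}\le7b$. Take $u\propto e_1+\eta e_0$ with $\eta=n^{-1/4}$. Then

$$\sqrt{\operatorname{eff}(w)}\le\frac{F_{11}+\eta^2F_{00}}{\eta F_{00}}\le\frac92\,\eta.\qquad∎$$

We now turn to limits on all rules. Fix $k\ge2$, $N\ge1$ and $\rho\in[0,1]$. Let $H=\mathbf 1^\perp\subset\mathbb R^k$ and $h_i=e_i-\mathbf 1/k$. In a space orthogonal to $H$, take unit vectors $f_1,\dots,f_N$ with pairwise inner products $\rho$. The *panel design* is

$$v_{pi}=h_i+f_p/\sqrt k,\qquad p\le N,\ i\le k.\tag{8}$$

Panel $p$ is an orthonormal basis of $H\oplus\mathbb Rf_p$. Every other vector has squared distance $(1-\rho^2)/k$ from this space. So any panel can be the core once $\varepsilon\ge(1-\rho^2)/k$. The case $\rho=0$ is (2).

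**Lemma 3. Indistinguishable panels.** *Put $\tau=\rho^2+(1-\rho^2)/N$. For every weighting $w$ of (8), some signal in the span of a panel gives $\operatorname{eff}(w)\le4\tau/(1+\tau)^2$.*

*Proof.* Uniform weights $1/N$ give the operator $\bar F=P_H+N^{-1}\sum_pf_pf_p^\top$. Take a unit vector $h\in H$ and put $u_0=(f_1+\sqrt\tau\,h)/\sqrt{1+\tau}$. Since $\langle f_1,\bar Ff_1\rangle=\tau$,

$$\langle u_0,\bar Fu_0\rangle=\frac{2\tau}{1+\tau},\qquad\|\bar Fu_0\|^2\ge\frac{\tau^2+\tau}{1+\tau}=\tau.$$

Thus $\langle u_0,\bar Fu_0\rangle\le s\|\bar Fu_0\|$ for $s=2\sqrt\tau/(1+\tau)$.

Permuting the indices $p$ and the indices $i$ preserves inner products. These permutations therefore act by isometries $O$, transitively on the features. Each $Ou_0$ lies in the span of a panel. If the lemma failed, then

$$\langle u_0,O^\top F_wOu_0\rangle>s\,\|O^\top F_wOu_0\|\qquad\text{for every }O.$$

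By the triangle inequality, the average of the operators $O^\top F_wO$ would satisfy the same strict inequality. That average is a non-negative multiple of $\bar F$, a contradiction. ∎

**Theorem 2. Minimax efficiency.** *Let $m\ge2$ and $0<\varepsilon\le1$. Then*

$$t\le E_1\le4(1+\varepsilon)\,t.$$

*If $m\varepsilon\ge1$ and $T\to\infty$, then $TE_1\to4$, provided that $\varepsilon\to0$ or $1/\varepsilon\in\{2,3,\dots\}$.*

*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, use (8) with $k\le m$ and $N=1+\lfloor r/k\rfloor$. There are at most $r$ features outside a panel, and $N+1\ge1+r/k$.

If $m\varepsilon<1$, take $k=m$ and $\rho^2=1-m\varepsilon$. Then $\tau=1-m\varepsilon+m\varepsilon/N\ge1/N$. Lemma 3 gives

$$\frac{E_1}4\le\frac\tau{1+\tau}\le1-m\varepsilon+\frac{m\varepsilon}{N+1}\le1-\frac{\varepsilon mr}{m+r}=t.$$

If $m\varepsilon\ge1$, take $\rho=0$ and $k=\max\{2,\lceil1/\varepsilon\rceil\}$. Then $k\le m$ and $1\le k\varepsilon\le1+\varepsilon$. Lemma 3 gives

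$$E_1\le\frac{4N}{(N+1)^2}\le\frac4{1+r/k}\le\frac{4k\varepsilon}T.$$

Under either proviso, $k\varepsilon\to1$. ∎

**Corollary 1. The noise threshold.** *Let $m\ge2$. If $m\varepsilon<1$, then $E_1\ge1-m\varepsilon$ for every $r$. If $m\varepsilon\ge1$, then $E_1\to0$ as $r\to\infty$.*

For a concrete case, take (2) with $k=100$ and $N=50$. Copies have correlation $0.99$, and all other pairs have correlation $0$ or $-0.01$. Every dependence-only weighting has efficiency at most $200/51^2<0.077$ on some model with this matrix. If the Bayes error is $0.1\%$, its error exceeds $19\%$, although NB on the original panel is exactly Bayes.

Validation sees the class means and so can help. The next result bounds how much. From here on, $c$ and $C$ denote positive absolute constants.

**Theorem 3. Limits of selection.** *Let $m\ge r$ and $0<\varepsilon\le1$. For every $L\ge1$,*

$$E_L\le C\min\Big\{\frac LT,\ \sqrt{\frac{\log(4L)}T}\Big\}.$$

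*Proof.* **The design.** Take $q$ mutually orthogonal copies of (8), called blocks, with

$$\rho=0,\qquad k=2\lceil1/(2\varepsilon)\rceil,\qquad N=1+\lfloor r/(qk)\rfloor.$$

Then $1/\varepsilon\le k\le3/\varepsilon$ and $N\ge T/(4q)$. If $N\ge2$, one panel $p_b$ from each block $b$ forms an admissible core, since $qk\le r\le m$.

As $k$ is even, block $b$ has a unit vector $h^b\in H$ with entries $\pm k^{-1/2}$. Write $f^b$ for its vector $f_{p_b}$. For $0<\eta\le1/2$, take the signal proportional to $y=\sum_b(f^b+\eta h^b)$.

**One candidate.** Fix a non-zero candidate and write $F=F_w$. Let $kW_b$ be its total weight in block $b$, and $kA_b$ its total weight on panel $p_b$. Normalise so that $\sum_bW_b^2=1$. Directly from (8),

$$\langle h^b,Fh^b\rangle=W_b,\qquad\langle f^b,Ff^b\rangle=A_b,\qquad|\langle f^b,Fh^b\rangle|\le A_b.$$

Hence $\alpha_b=\langle f^b,Fy\rangle$ and $\beta_b=\langle h^b,Fy\rangle$ satisfy

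$$A_b/2\le\alpha_b\le3A_b/2,\qquad\eta W_b\le\beta_b+2\alpha_b.$$

Put $g=\|Fy\|$, so that $g^2\ge\sum_b(\alpha_b^2+\beta_b^2)$. Using $\langle y,Fy\rangle=\sum_b(\alpha_b+\eta\beta_b)$ and $\|y\|\ge\sqrt q$, we obtain

$$\sum_bA_b^2\le4g^2,\qquad\eta^2\le5g^2,\qquad\sqrt{\operatorname{eff}(w)}\le\eta+\frac{3\sum_bA_b}{2g\sqrt q}.\tag{9}$$

Now draw the $p_b$ independently and uniformly. This does not change $R$ or the candidates. We have $\mathbb EA_b=W_b/N$ and $\mathbb EA_b^2\le W_b^2/N$.

**The first bound.** We may assume $T\ge16L$. Take $q=1$ and $\eta^2=L/N\le1/4$. The sum of $A_1$ over all candidates has mean at most $\eta^2$. So for some panel, $A_1\le\eta^2$ for every candidate. By (9), every efficiency is then at most $25\eta^2\le100L/T$.

**The second bound.** Put $\lambda=\log(4L)$. We may assume $T\ge256\lambda$. Take $q=\lfloor\sqrt{T\lambda}\rfloor$, so that $N\ge\frac14\sqrt{T/\lambda}\ge4$, and take $\eta^2=1/N$. We claim that each candidate satisfies

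$$\sum_bA_b\le\frac{4\sqrt q}N+\sqrt{2\lambda}\Big(\sum_bA_b^2+\frac4N\Big)^{1/2}\tag{10}$$

except with probability at most $1/(2L)$.

We use the usual symmetrisation. Let $(\tilde A_b)$ be an independent copy of $(A_b)$. By Markov's inequality, with probability at least $1/2$ we have both $\sum\tilde A_b\le4\sqrt q/N$ and $\sum\tilde A_b^2\le4/N$. If this happens and (10) fails, non-negativity gives

$$\sum_b(A_b-\tilde A_b)>\sqrt{2\lambda}\Big(\sum_b(A_b-\tilde A_b)^2\Big)^{1/2}.$$

The differences are independent and symmetric. Conditionally on their absolute values, Hoeffding's (1963) inequality bounds the probability of this event by $e^{-\lambda}=1/(4L)$. The claim follows.

By a union bound, some core satisfies (10) for all candidates. Substituting in (9) gives

$$\sqrt{\operatorname{eff}(w)}\le\frac{1+6\sqrt5}{\sqrt N}+\frac32\sqrt{\frac{48\lambda}q}\le46\Big(\frac\lambda T\Big)^{1/4}.\qquad∎$$

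To match this bound, we turn rough guesses about the signal into weights.

**Lemma 4. From guesses to weights.** *Fix $R$, and consider the models in $\mathcal M(m,r,\varepsilon)$ with this matrix.*

*(i) For every non-zero $b\in[0,\infty)^d$, one weight vector has efficiency at least $(\sum_Sb_i|\mu_i|)^2/\|b\|^2$ on all these models.*

*(ii) For every unit vector $z$ and every $\phi>0$, one weight vector has efficiency at least $\phi^4$ on all these models with $\langle u,z\rangle\ge\phi$.*

*Proof.* (i) Let $x$ maximise $\sum_{b_i>0}b_i^2\log x_i$ over $\mathrm{TH}$. Lemma 2 gives $\sum_{i\in S,\,b_i>0}b_i^2/x_i\le\|b\|^2$. Hence

$$\Big(\sum_Sb_i|\mu_i|\Big)^2\le\|b\|^2\sum_Sx_i\mu_i^2\le\|b\|^2\langle u,F_xu\rangle.$$

Apply Lemma 1.

(ii) The signals in question form a compact set, which we may assume is non-empty. Let $U=\sum_n\pi_nu_nu_n^\top$ have least Frobenius norm in the convex hull of their outer products. By minimality, each such signal satisfies

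$$\langle u,Uu\rangle\ge\|U\|_F^2\ge\langle z,Uz\rangle^2\ge\phi^4.$$

Let $S_n$ be a core for $u_n$, and put $x=\sum_n\pi_n\mathbf 1_{S_n}\in\mathrm{TH}$. Then $F_x=\sum_n\pi_nP_{S_n}\succeq U$. Apply Lemma 1. ∎

**Theorem 4. Near-optimal grids.** *For all $m,r,\varepsilon$:*

*(i) if $1\le j\le T$ is an integer and $L\ge1+2(2m+2r)^j$, then $E_L\ge c\sqrt{j/T}$;*

*(ii) if $L\ge1+7^{9\varepsilon r}$, then $E_L\ge1/9$.*

*Proof of (i).* **The grid.** Let $w$ be the fair-cover weights, $F=F_w$ and $\theta=\frac12\sqrt{j/T}\le\frac12$. Let $\Pi$ be the spectral projector of $F$ for $[0,\theta]$. Then $\Pi\preceq2(I-F)$, so (5) gives $\|\Pi v_i\|^2\le2\varepsilon(1-w_i)$.

A *guess* is a non-zero sum of $j$ vectors of the form $\pm\Pi v_i/\|\Pi v_i\|$, normalised to unit length. Repetitions are allowed, and there are at most $(2d)^j$ guesses. The grid contains $w$ and two candidates for each guess $z$:

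- the candidate of Lemma 4(i), with $b_l=\sqrt{w_l}\,|\langle v_l,z\rangle|$, if $b\neq0$;
- the candidate of Lemma 4(ii), with $\phi=1/30$.

Fix a model. If $\langle u,Fu\rangle\ge\theta/100$, then $w$ suffices. Otherwise $\|u-\Pi u\|^2\le\langle u,Fu\rangle/\theta<1/100$, which we now assume.

**A sampling claim.** Let $y=\sum_S\lambda_i\Pi v_i$, where $|\lambda_i|\le|\mu_i|/\max\{\sqrt{w_i},\theta\}$. For every vector $\psi$ with $\langle\psi,y\rangle>0$, some guess $z$ satisfies

$$\langle\psi,z\rangle\ge\tfrac\theta2\langle\psi,y\rangle.\tag{11}$$

To see this, note that $\|y\|\le1/\theta$. By Cauchy–Schwarz and (6), $s=\sum_S|\lambda_i|\,\|\Pi v_i\|$ satisfies $s^2\le2T$. Draw $j$ indices independently with probabilities $|\lambda_i|\,\|\Pi v_i\|/s$. Let $Z$ be the average of the corresponding vectors $s\operatorname{sgn}(\lambda_i)\Pi v_i/\|\Pi v_i\|$. Then

$$\mathbb EZ=y,\qquad\mathbb E\|Z\|^2\le\|y\|^2+s^2/j\le\tfrac32\theta^{-2}.$$

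So $\langle\psi,Z\rangle-\frac\theta2\langle\psi,y\rangle\|Z\|$ has positive mean. A realisation at which it is positive gives (11).

Split $S$ into $S_-=\{i\in S:w_i<\theta^2\}$ and its complement $S_+$. Write $u=u_-+u_+$ accordingly.

**Case 1: $\|u_-\|\ge1/3$.** Take $y=\Pi u_-/\theta$ and $\psi=u$. Then

$$\theta\langle\psi,y\rangle=\langle\Pi u,u_-\rangle\ge\|u_-\|^2-\|u_-\|/10\ge7/90.$$

By (11), some guess has $\langle u,z\rangle\ge1/30$. Its second candidate has efficiency at least $30^{-4}$.

**Case 2: $\|u_-\|<1/3$.** Now $\|\Pi u_+\|\ge\frac9{10}-\frac13>\frac12$. Consider the entire function

$$f(\zeta)=\sum_{i,l\in S_+}\mu_i\mu_l\,\langle v_l,\Pi v_i\rangle\,(w_l/w_i)^\zeta.$$

It is even, it is bounded on the strip $|\operatorname{Re}\zeta|\le\frac12$, and $f(0)=\|\Pi u_+\|^2>\frac14$. By Hadamard's three-lines theorem, $|f(\zeta)|>\frac14$ for some $\zeta$ with $\operatorname{Re}\zeta=\frac12$.

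At that point, $(w_l/w_i)^\zeta=\sqrt{w_l/w_i}\;\omega_l\bar\omega_i$ with all $|\omega_i|=1$. Splitting $\omega_l$ and $\bar\omega_i$ into real and imaginary parts gives four sums, and one has modulus at least $1/16$. Hence there are $\alpha_i,\beta_l\in[-1,1]$ for which

$$y=\sum_{S_+}\frac{\alpha_i\mu_i}{\sqrt{w_i}}\,\Pi v_i,\qquad\psi=\sum_{S_+}\beta_l\mu_l\sqrt{w_l}\,v_l$$

satisfy $\langle\psi,y\rangle\ge1/16$.

By (11), some guess $z$ has $\sum_Sb_l|\mu_l|\ge\langle\psi,z\rangle\ge\theta/32$. Since $z$ lies in the range of $\Pi$, we have $\|b\|^2=\langle z,Fz\rangle\le\theta$. The first candidate of $z$ therefore has efficiency at least $\theta/1024$.

*Proof of (ii).* Fix an admissible core $S_0$ for $R$. The matrix $Q$ with columns $(I-P_{S_0})v_l$ has $\|Q\|_F^2\le\varepsilon r$. Its left singular vectors with singular value at least $1/3$ thus span a space $V$ of dimension at most $9\varepsilon r$. By the standard volume bound, the unit ball of $V$ has a $\frac13$-net of at most $7^{9\varepsilon r}$ points.

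The grid contains $\mathbf 1_{S_0}$. For each net point $z$, it also contains $\mathbf 1_{S'}$ for one model $(S',u')$ with matrix $R$ and $\|u'-z\|^2\le1/3$, if such a model exists. Note that $\operatorname{eff}(\mathbf 1_{S'})=\|P_{S'}u\|^2$ for any core $S'$.

If $\|P_{S_0}u\|\ge1/3$, we are done. Otherwise extend $\mu$ by zeros and use the orthogonal decomposition

$$u=P_{S_0}u+(I-P_V)Q\mu+P_VQ\mu.$$

The first two terms have norm at most $1/3$, and the third is within $1/3$ of a net point $z$. So $\|u-z\|^2\le1/3$. The model chosen for $z$ then has $\|u-u'\|^2\le4/3$, and $\|P_{S'}u\|\ge\langle u,u'\rangle\ge1/3$. ∎

**Corollary 2. Grid size and efficiency.** *If $m\ge r$, $0<\varepsilon\le1$ and $L\ge5(m+r)$, then*

$$c\min\Big\{1,\sqrt{\frac{\log L}{T\log(m+r)}}\Big\}\ \le\ E_L\ \le\ C\min\Big\{1,\sqrt{\frac{\log L}T}\Big\}.$$

*Proof.* Use Theorem 3, and Theorem 4(i) with $j=\lfloor\min\{T,\ \log L/\log(5m+5r)\}\rfloor$. ∎

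## Discussion

### What the results support

Table 1 summarises the bounds.

**Table 1.** Best guaranteed efficiency for $m\ge2$, with $T=1+\varepsilon r$.

| Candidates | Regime | Efficiency |
|---|---|---|
| one | $m\varepsilon<1$, $r\to\infty$ | between $1-m\varepsilon$ and $4(1-m\varepsilon)$ |
| one | $m\varepsilon\ge1$, $\varepsilon\to0$, $T\to\infty$ | $(4+o(1))/T$ |
| a fixed number | $m\ge r$ | $\Theta(1/T)$ |
| $5(m+r)$ up to any fixed power of $m+r$ | $m\ge r$ | $T^{-1/2}$, up to a factor $O(\sqrt{\log(m+r)})$ |
| $e^{\Theta(T)}$, necessary and sufficient | $m\ge r$, $T$ large | at least $1/9$ |

The recovery theorem of Touza et al. thus has a robust extension below the threshold, although a different rule is needed to obtain it. From the threshold on, no dependence measure, link function or spectral rescaling gives a positive guarantee independent of $r$.

### Limitations

The results are worst-case statements about Gaussian populations, and we report no experiments. The panel designs use noise that is shared within a panel, so we claim no such limit for copies with mutually independent noise. Programme (4) uses the exact zeros of $D$ and a bound on $\varepsilon$; its behaviour with estimated correlations is not analysed. The grids of Theorem 4 use signed correlations and are not claimed to be efficiently computable. Theorem 3 relies on non-negative weights.

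### Practical guidance

High correlation between a feature and its copy is not enough to make dependence weighting safe. In this model the relevant quantity is the accumulated noise $m\varepsilon$. When it reaches one and redundancy is heavy, the class means should enter the weights directly, as they do in discriminative weighting.

## Conclusion

For Gaussian classes with a hidden independent core, we determined the minimax efficiency of dependence-weighted naive Bayes up to a factor $4(1+\varepsilon)$ when $m\ge2$. We located the threshold at $m\varepsilon=1$ and found the asymptotic constant beyond it for small noise. We also bounded, nearly tightly, what validation over a large grid can add. Three questions remain: the logarithmic gap in Corollary 2, the rate for grids of unbounded but sublinear size, and a finite-sample version of the fair-cover weights.

## References

- Bara M (2026) Epistemic Sybil resistance: Multiplying AI agents without multiplying evidence. arXiv:2609.01873.
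- Berriaud D and Wattenhofer R (2025) Clone-robust weights in metric spaces: Handling redundancy bias for benchmark aggregation. arXiv:2502.03576.
- Bickel PJ and Levina E (2004) Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10(6): 989–1010.
- Chen X, Kutyniok G, Okoudjou KA, Philipp F and Wang R (2015) Measures of scalability. *IEEE Transactions on Information Theory* 61(8). arXiv:1406.2137.
- Csiszár I, Körner J, Lovász L, Marton K and Simonyi G (1990) Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* 10(1): 27–40.
- Dobriban E and Wager S (2018) High-dimensional asymptotics of prediction: Ridge regression and classification. *The Annals of Statistics* 46(1): 247–279.
- Fan J, Feng Y and Tong X (2012) A road to classification in high dimensional space: The regularized optimal affine discriminant. *Journal of the Royal Statistical Society B* 74(4): 745–771.
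- Grötschel M, Lovász L and Schrijver A (1986) Relaxations of vertex packing. *Journal of Combinatorial Theory B* 40(3): 330–343.
- Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301): 13–30.
- Kelly F (1997) Charging and rate control for elastic traffic. *European Transactions on Telecommunications* 8(1): 33–37.
- Kutyniok G, Okoudjou KA, Philipp F and Tuley EK (2013) Scalable frames. *Linear Algebra and its Applications* 438(5): 2225–2238.
- Langley P and Sage S (1994) Induction of selective Bayesian classifiers. In: *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*, pp. 399–406.
- Lovász L (1979) On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25(1): 1–7.
- Lovász L and Schrijver A (1991) Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization* 1(2): 166–190.
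- Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.
- Touza I, Njomen Njamen DA and Guidedi K (2026) Adaptive dependence-weighted naïve Bayes for robust and calibrated probabilistic classification. Preprint.
- Zaidi NA, Cerquides J, Carman MJ and Webb GI (2013) Alleviating naive Bayes attribute independence assumption by attribute weighting. *Journal of Machine Learning Research* 14: 1947–1988.
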